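# The Price of Unbiased Episodic Natural Actor-Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

The episodic natural actor-critic, eNAC, uses only the total discounted return of each episode. We show that it weights time $t$ by $\gamma^{2t}$ rather than $\gamma^t$, and we determine the cost of removing this bias for any on-policy estimator with the same input. Let $H=1/(1-\gamma)$, and suppose that rewards are bounded by $1-\gamma$, scores are bounded by one, and returns are observed in $[-1,1]$, possibly with noise. On MDPs with $S$ states, the best worst-case asymptotic mean squared error for the policy gradient from $N$ episodes is $\Theta(S+H\sqrt S)/N$. We compute the numerator to within an additive $H$. Individual rewards allow error $H/N$. With no bound on $S$, the minimax error for fixed $\gamma$ is asymptotic to $\ln N/(2N\ln(1/\gamma))$. Finally, when the dynamics are unknown, every exactly unbiased estimator with a fixed batch size has unbounded variance, even with three states and noiseless returns.

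## 1. Introduction

We show that the correction Thomas (2012) made to discounted natural actor-critics cannot be extended to eNAC (Peters & Schaal, 2008) at a comparable cost. Thomas replaced eNAC with a new algorithm, eNAC2, that reads every reward. He observed that eNAC converged to different parameters than all of the other algorithms in his experiment, and suspected a second source of bias. We identify it: eNAC averages over states using the discount factor $\gamma^2$.

We then ask how close to $\gamma$ this factor can be brought using total returns alone. Any factor $\rho<\gamma$ can be reached with variance bounded independently of the MDP, while any $\rho>\gamma$ can require variance exponential in the number of states. The unbiased choice, $\rho=\gamma$, is exactly the threshold.

Our main result is the cost at this threshold. We prove a sharp lower bound for each MDP, find the worst MDP of each size, and give an algorithm that matches the bound asymptotically, up to an additive $H/N$, without knowing the dynamics. These lower bounds use noisy returns. For noiseless returns, unknown dynamics, and a fixed batch size, we prove that no exactly unbiased estimator improves on the worst-case variance of REINFORCE, which grows with the *undiscounted* length of an episode.

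## 2. Problem

We consider finite MDPs, $(\mathcal S,\mathcal A,\mathcal P,\mathcal R,d_0,\gamma)$, with $0<\gamma<1$ and $H=1/(1-\gamma)$. Rewards are scaled so that $|\mathcal R(s,a)|\le1-\gamma$. Trajectories are infinite, and termination is modeled by absorbing states with one action. The *return*, $G=G_{\mathcal R}=\sum_t\gamma^t\mathcal R(s_t,a_t)$, lies in $[-1,1]$.

We fix the parameters, $\theta$, of a smooth positive policy, $\mu_\theta$, and discard unreachable states. We assume that the *score*, $\psi(s,a)=\nabla_\theta\log\mu_\theta(s,a)$, satisfies $\|\psi\|\le1$ at this $\theta$, and write $\psi_t=\psi(s_t,a_t)$. Our examples use the *sign policy*, $\mu_\theta(s,a)\propto e^{\theta a}$ for $a=\pm1$. Unless stated otherwise it is evaluated at $\theta=0$, where $\psi(s,a)=a$.

Each episode reveals its states, its actions, and one number $Y\in[-1,1]$ whose conditional mean given the trajectory is $G$. Returns are *noiseless* if $Y=G$. A *reward model* is a reward function together with a conditional law for $Y$. We call $(\mathcal S,\mathcal A,\mathcal P,d_0,\mu_\theta)$ the *dynamics*.

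An *aggregate estimator* is a measurable function of $N$ independent such episodes. It may always depend on $\gamma$ and the policy. The dynamics are *known* if it may also depend on $\mathcal P$ and $d_0$. Internal randomness can be averaged out, so we omit it.

Let $Q$ be the $\gamma$-discounted state-action value function, and define

$$
m(s)=\sum_a\mu_\theta(s,a)\psi(s,a)Q(s,a),\qquad F(s)=\sum_a\mu_\theta(s,a)\psi(s,a)\psi(s,a)^\top .
$$

For $0<\rho<1$, let

$$
d_\rho(s)=\sum_t\rho^t\Pr(s_t=s),\qquad g_\rho=\sum_sd_\rho(s)m(s),\qquad F_\rho=\sum_sd_\rho(s)F(s).
$$

Notice that $\rho$ changes only the weighting of states, and not $Q$.

## 3. Policy Gradient

The gradient of the expected return is $g_\gamma$ (Sutton et al., 2000), and the natural policy gradient is $F_\gamma^{-1}g_\gamma$ (Kakade, 2002; Peters & Schaal, 2008). Thomas (2012) showed that common natural actor-critics use $\rho=1$ instead. Nota & Thomas (2020) proved that $g_1$ need not be a gradient, and Wang et al. (2025) bounded the effect of this mismatch. Che et al. (2023) corrected it with state-dependent weights, an idea that we also use.

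The Fisher matrix does not involve rewards, so we concentrate on $g_\gamma$. The statistic that eNAC2 accumulates for it is

$$
B_{\mathcal R}=\sum_t\gamma^t\mathcal R(s_t,a_t)\sum_{k\le t}\psi_k .
$$

The scores are martingale differences, so Minkowski's and Jensen's inequalities give

$$
\mathrm E[B_{\mathcal R}]=g_\gamma,\qquad \mathrm E\|B_{\mathcal R}\|^2\le\Big((1-\gamma)\sum_t\gamma^t\sqrt{t+1}\Big)^2\le H. \tag{1}
$$

Individual rewards therefore allow error $H/N$ on every MDP. Spreading the noise $Y-G$ evenly over the rewards adds the orthogonal term $(Y-G)\sum_t\gamma^t\psi_t$, which at most doubles this bound. Huang & Jiang (2020) and Kallus & Uehara (2020) derived Cramér–Rao and efficiency bounds for policy gradients when individual rewards are observed.

Learning from total returns was studied by Efroni et al. (2021). For finite horizons, Jia et al. (2025) showed that, under coverage conditions, it costs only polynomial factors in the horizon. Ren & Xie (2026) proved finite-horizon lower bounds for offline policy learning using two-valued outcomes, as we do below. These results concern policy learning without discounting. We will see that, for discounted gradients, no function of the effective horizon $H$ bounds the cost.

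## 4. Bias in eNAC

For $f:\mathcal S\to\mathbb R$, let $Z_f=\sum_t\gamma^tf(s_t)\psi_t$.

**Lemma 1.** *We have $\mathrm E[Z_f]=0$ and*

$$
\mathrm E[YZ_f]=\sum_sd_{\gamma^2}(s)f(s)m(s),\qquad \mathrm E[Z_fZ_f^\top]=\sum_sd_{\gamma^2}(s)f(s)^2F(s).
$$

*Proof.* Given the history up to $s_t$, the score $\psi_t$ has mean zero. Hence the terms of $Z_f$ are centered and mutually orthogonal, and each is orthogonal to all earlier rewards. The rewards from time $t$ onward have conditional mean $\gamma^tQ(s_t,a_t)$, so

$$
\mathrm E[Yf(s_t)\psi_t]=\gamma^t\,\mathrm E[f(s_t)m(s_t)]. \tag{2}
$$

Multiplying by $\gamma^t$ and summing gives the first formula. Orthogonality gives the second. □

The eNAC estimate is the coefficient $w$ in the least squares fit $Y\approx w\cdot Z_1+v$, where $Z_1=\sum_t\gamma^t\psi_t$ and $v$ is an intercept. Applying the law of large numbers and Lemma 1 to the normal equations gives the following.

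**Theorem 1.** *If $F_{\gamma^2}$ is invertible, the eNAC estimate converges almost surely to $F_{\gamma^2}^{-1}g_{\gamma^2}$ as $N\to\infty$.*

The same calculation applies when $\gamma=1$ and episodes of a finite MDP terminate almost surely. The limit is then correct, which answers the question in Thomas's sixth footnote.

The calculation also applies to his experiment, where episodes have 100 steps and all moments are finite. There $s_t=t/100$ and $m(s)=2(s-\theta)$, so $g_\rho$ vanishes at $\theta=\sum_{t<100}\rho^ts_t/\sum_{t<100}\rho^t$. For $\gamma=0.995$ this is $0.495$ for the biased algorithms, $0.453$ for the unbiased ones, and $0.413$ for eNAC. This accounts for the three distinct limits that he reported.

The extra bias can reverse the update. Consider two consecutive states that share the sign policy and have rewards $(1-\gamma)\gamma^{3/2}a_0$ and $-(1-\gamma)a_1$. At every $\theta$, the sign of $g_\rho$ is that of $\gamma^{3/2}-\rho$. So eNAC always moves downhill, although the weightings $\rho=\gamma$ and $\rho=1$ both move uphill.

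## 5. Lower Bound

Define

$$
K_\rho=\sum_s\frac{d_\rho(s)^2}{d_{\gamma^2}(s)}F(s).
$$

**Theorem 2.** *Fix known dynamics and $0<\rho<1$, and let $f=d_\rho/d_{\gamma^2}$.*

*(a) Under every reward model, the sample mean of $YZ_f$ is unbiased for $g_\rho$ and has covariance at most $K_\rho/N$.*

*(b) An aggregate estimator that is unbiased for $g_\rho$ under every reward model has covariance at least $K_\rho/N$ when $\mathcal R=0$ and $Y$ is a fair sign.*

*(c) For every vector $v$ and every sequence of aggregate estimators $\hat g$, biased or not,*

$$
\liminf_{N\to\infty}\;N\sup_{\text{reward models}}\mathrm E\big[(v\cdot(\hat g-g_\rho))^2\big]\ge v^\top K_\rho v .
$$

*Proof.* Part (a) follows from Lemma 1 and $|Y|\le1$.

For the other parts, let $X=v\cdot Z_f$, let $\xi$ bound $|X|$, and put $k=\mathrm E[X^2]=v^\top K_\rho v$. We may assume $k>0$. Consider the reward functions

$$
\mathcal R_u(s,a)=u\,f(s)\,v\cdot\psi(s,a),\qquad |u|\le\delta,
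$$

where $\delta$ is small enough that $|\mathcal R_u|\le1-\gamma$ and $\delta\xi<1$. Then $G=uX$. Let $Y=\pm1$ with conditional probabilities $(1\pm uX)/2$. By (a), $v\cdot g_\rho=\mathrm E_u[YX]=uk$.

The likelihood ratio of the data relative to $u=0$ is $\prod_i(1+uY_iX_i)$. If $\hat g$ is unbiased, differentiating its mean at $u=0$ gives

$$
k=\mathrm E_0\Big[(v\cdot\hat g)\sum_iY_iX_i\Big]\le\sqrt{\mathrm{Var}_0(v\cdot\hat g)\,Nk},
$$

which proves (b).

For (c) we use the van Trees inequality with a squared cosine prior (Gill & Levit, 1995). It states that if a regular family has Fisher information at most $I$ on $[-\delta,\delta]$, then every estimator of $u$ has maximal mean squared error at least $1/(I+\pi^2/\delta^2)$. Our likelihood ratio is a polynomial in $u$ bounded away from zero, and the information is $N\,\mathrm E[X^2/(1-u^2X^2)]$. Therefore

$$
\sup_{|u|\le\delta}\mathrm E_u\big[(v\cdot(\hat g-g_\rho))^2\big]\ge\frac{k^2}{Nk/(1-\delta^2\xi^2)+\pi^2/\delta^2}. \tag{3}
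$$

Multiplying by $N$ and letting $N\to\infty$ proves (c). □

The dynamics determine $F_\rho$. When it is invertible, Theorem 2 therefore also holds for the natural gradient, with $F_\rho^{-1}K_\rho F_\rho^{-1}$ in place of $K_\rho$.

## 6. Worst-Case Dynamics

Since $\|\psi\|\le1$,

$$
\operatorname{tr}K_\rho\le\chi_\rho:=\sum_s\frac{d_\rho(s)^2}{d_{\gamma^2}(s)} .
$$

Equality holds if every state uses the sign policy and actions do not affect transitions. Finding the worst MDP thus means maximizing $\chi_\rho$ over Markov chains.

If $\rho<\gamma$, the Cauchy–Schwarz inequality gives $\chi_\rho\le\sum_t(\rho/\gamma)^{2t}=\gamma^2/(\gamma^2-\rho^2)$ for every chain. By Equation 2, the unbiased statistic $Y\sum_t(\rho/\gamma)^t\psi_t$ meets this variance bound without knowing the dynamics. If $\rho>\gamma$, a deterministic path through $S$ states has $\chi_\rho\ge(\rho/\gamma)^{2(S-1)}$.

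At $\rho=\gamma$, that path gives only $(1+\gamma)H+S-1$, which can be far from the maximum. A *pure-birth chain* has states $1,\dots,k$ and starts in state $1$. It stays in state $j$ with probability $p_j$ and otherwise moves to $j+1$, where $p_j<1$ for $j<k$ and $p_k=1$.

**Lemma 2.** *Let $0<\beta<\rho<1$. For every Markov chain with $S$ states and any initial distribution, there is a pure-birth chain with at most $S$ states whose occupancies, $\tilde d$, satisfy*

$$
\sum_s\big(d_\rho(s)-x\,d_\beta(s)\big)_+\le\sum_s\big(\tilde d_\rho(s)-x\,\tilde d_\beta(s)\big)_+\qquad\text{for all }x\ge0 .
$$

The proof is in the appendix. In the terms of Blackwell (1953), the state of a pure-birth chain is the most informative experiment for distinguishing two discount factors. Aldous & Shepp (1987) and O'Cinneide (1991) proved a related extremal property: among continuous-time chains of a given size and mean absorption time, a pure-birth chain has the least variable absorption time. Lemma 2 instead compares occupancies across all states.

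**Theorem 3.** *Let $C_S$ be the maximum of $\operatorname{tr}K_\gamma$ over dynamics with at most $S$ states. It is attained by a pure-birth chain with the sign policy, and $C_S=\gamma H+D_S$, where*

$$
D_1=H,\qquad D_{S+1}=D_S+\frac{(1+u_S)^2}{4u_S},\qquad u_S=\min\Big\{1,\frac{D_S}{\gamma H^2}\Big\}. \tag{4}
$$

*With $E_S=H\sqrt{1+\gamma(S-1)/2}$,*

$$
\max\{E_S,S\}\le C_S\le E_S+S+\tfrac54H. \tag{5}
$$

Thus $C_S=\Theta(S+H\sqrt S)$ with absolute constants. More precisely, $C_S\sim H\sqrt{S/2}$ when $1\ll S\ll H^2$, and $C_S\sim S$ when $S\gg H^2$.

*Proof.* Since $\int_0^\infty(a-xb)_+\,dx=a^2/(2b)$, Lemma 2 with $(\beta,\rho)=(\gamma^2,\gamma)$ reduces the problem to pure-birth chains. A single state gives $C_1=(1+\gamma)H$.

If the first state has holding probability $p$, its $\rho$-occupancy is $1/(1-\rho p)$. The occupancies of the remaining chain are multiplied by $\rho(1-p)/(1-\rho p)$. Hence

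$$
C_{S+1}=\max_{0\le p\le1}\frac{1-\gamma^2p}{(1-\gamma p)^2}\big(1+(1-p)C_S\big).
$$

Substitute $x=(1-\gamma^2p)/(1-\gamma p)$, which ranges over $[1,1+\gamma]$. Then $1/(1-\gamma p)=H(x-\gamma)$ and $(1-p)/(1-\gamma p)=(1+\gamma-x)/\gamma$. Writing $D=C_S-\gamma H\ge H$, we get

$$
C_{S+1}=\max_{1\le x\le1+\gamma}x\Big(H+\frac D\gamma(1+\gamma-x)\Big).
$$

The unconstrained maximizer is $x^*=(1+\gamma)/2+\gamma H/(2D)$. It is less than $1+\gamma$, and it is at least one exactly when $D\le\gamma H^2$. In that case the maximum is

$$
\frac{((1+\gamma)D+\gamma H)^2}{4\gamma D}=\gamma H+D+\frac{(D+\gamma H^2)^2}{4\gamma H^2D}.
$$

Otherwise it is attained at $x=1$ and equals $\gamma H+D+1$. This proves Equation 4.

It follows that

$$
\max\Big\{1,\frac{\gamma H^2}{4D_S}\Big\}\le D_{S+1}-D_S\le1+\frac{\gamma H^2}{4D_S}.
$$

The left inequality gives $D_S\ge S$ and $D_{S+1}^2\ge D_S^2+\gamma H^2/2$, so $D_S\ge E_S$.

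For the upper bound, let $z_S=D_S-S+1\ge H$. Then $0\le z_{S+1}-z_S\le\gamma H^2/(4z_S)\le H/4$, and so

$$
z_{S+1}^2-z_S^2\le\frac{\gamma H^2}{2}+\frac H4(z_{S+1}-z_S).
$$

Summing gives $z_S^2\le E_S^2+Hz_S/4$. Hence $z_S\le E_S+H/4$, which proves Equation 5. □

## 7. Algorithm

The estimator in Theorem 2(a) needs the dynamics. Algorithm 1 removes this requirement by combining it with $B_{\mathcal R}$, using the standard doubly robust construction with sample splitting (Chernozhukov et al., 2018).

> **Algorithm 1** Policy gradient from aggregate returns
>
> 1. On the first $\lceil N^{0.9}\rceil$ episodes, average the discounted visit counts to get $\hat d_\gamma$ and $\hat d_{\gamma^2}$. Set $\hat f=\min\{\hat d_\gamma/\hat d_{\gamma^2},N\}$, with $\hat f=0$ at unvisited states.
> 2. On the same episodes, let $\hat{\mathcal R}$ minimize the average of $(Y-G_{\mathcal R'})^2$ over all $|\mathcal R'|\le1-\gamma$.
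> 3. Return the average of $B_{\hat{\mathcal R}}+(Y-G_{\hat{\mathcal R}})Z_{\hat f}$ over the remaining episodes.

**Theorem 4.** *For any fixed dynamics, Algorithm 1 satisfies*

$$
\limsup_{N\to\infty}\;N\sup_{\text{reward models}}\mathrm E\|\hat g-g_\gamma\|^2\le\operatorname{tr}K_\gamma+H .
$$

*Consequently, with the infimum taken over sequences of aggregate estimators that do not know the dynamics,*

$$
C_S\le\inf_{\hat g}\;\sup_{\text{dynamics},\,|\mathcal S|\le S}\;\limsup_{N\to\infty}\;N\sup_{\text{reward models}}\mathrm E\|\hat g-g_\gamma\|^2\le C_S+H .
$$

*Proof.* Constants below may depend on $\gamma$ and the dynamics, but not on the reward model. Let $f=d_\gamma/d_{\gamma^2}$ and $\epsilon=N^{-0.4}$.

The visit counts in step 1 and the coefficients of the quadratic objective in step 2 are finitely many averages of bounded independent variables. By Hoeffding's inequality, all are within $\epsilon$ of their means except with probability $O(e^{-cN^{0.1}})$. The output is always $O(N)$, so the exceptional event contributes $o(1/N)$ to the error.

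Condition on a first batch outside that event. Then $\hat f-f=O(\epsilon)$. The objective in step 2 is uniformly within $O(\epsilon)$ of $\mathrm E(G-G_{\mathcal R'})^2+\mathrm E(Y-G)^2$. Since $\mathcal R$ is feasible, $\mathrm E(G-G_{\hat{\mathcal R}})^2=O(\epsilon)$.

By Equation 1 and Theorem 2(a), $\mathrm E[B_{\hat{\mathcal R}}]=\mathrm E[G_{\hat{\mathcal R}}Z_f]$ and $g_\gamma=\mathrm E[GZ_f]$. The conditional bias is therefore

$$
\mathrm E\big[(G-G_{\hat{\mathcal R}})(Z_{\hat f}-Z_f)\big]=O(\epsilon^{3/2})=o(N^{-1/2}).
$$

Each summand in step 3 is within $O(\sqrt\epsilon)$, in $L^2$, of $B_{\hat{\mathcal R}}+(Y-G)Z_f$. These two terms are orthogonal, and their second moments are at most $H$ and $\operatorname{tr}K_\gamma$. There are $(1-o(1))N$ independent summands, which proves the first claim.

The second claim follows from the first, Theorem 3, and Theorem 2(c) applied to the extremal chain, whose policy has one parameter. □

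## 8. Analysis of Fixed Batches

Theorem 4 fixes the dynamics before letting $N$ grow. We now allow the MDP to be chosen after $N$.

**Theorem 5.** *Fix $\gamma$. Over all finite dynamics and all reward models, the minimax mean squared error of aggregate estimators of $g_\gamma$ is*

$$
(1+o(1))\frac{\ln N}{2N\ln(1/\gamma)}\qquad\text{as }N\to\infty,
$$

*whether or not the dynamics are known.*

*Proof.* Choose the integer $T$ with $\gamma^T<N^{-1/2}\le\gamma^{T-1}$. By Equation 2, the sample mean of $Y\sum_{t<T}\psi_t$ has bias at most $H\gamma^T$. Its variance is at most $T/N$, so its error is at most $(T+H^2)/N$.

For the lower bound, take a deterministic path through $T$ states with the sign policy, followed by termination. In the proof of Theorem 2, with $v=1$, we have $f(s_t)=\gamma^{-t}$ for $t<T$ and $X=\sum_{t<T}a_t$. We may therefore take $k=\xi=T$ and, for large $N$, $\delta=(1-\gamma)N^{-1/2}$. Equation 3 then gives $(1-o(1))T/N$. □

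The estimators in Theorems 4 and 5 have a small bias at finite $N$, whereas $B_{\mathcal R}$ has none. We now show that this is necessary. Let $\mathcal M_L$ be the class of MDPs and policies with $\mathrm E\sum_t\|\psi_t\|^2\le L$. For the sign policy, this bounds the expected number of decisions in an episode.

By Equation 2, the sample mean of the REINFORCE statistic $Y\sum_t\psi_t$ (Williams, 1992) is unbiased on $\mathcal M_L$, with variance at most $L/N$. It makes no use of $\gamma$, and yet it is optimal.

**Theorem 6.** *Fix $\gamma$, $N$, and $L>0$. Suppose that an aggregate estimator does not know the dynamics and is unbiased for $g_\gamma$ on every three-state member of $\mathcal M_L$ with noiseless returns. Then the supremum, $V$, of its variance over those members is at least $L/N$.*

*Proof.* Assume $V<\infty$. The states are $y$, $z$, and $o$, of which $z$ and $o$ are absorbing. An episode starts in $y$ with probability $q$ and in $o$ otherwise. State $y$ uses the sign policy. Action $a$ stays in $y$ with probability $p_a\in(0,1)$ and otherwise moves to $z$.

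The rewards in $y$, $z$, and $o$ are $(1-\gamma)\alpha$, $(1-\gamma)(\alpha+u)$, and $0$, where $|\alpha|\le1$ and $|\alpha+u|\le1$. The rewards in $z$ amount to a single terminal payment of $\alpha+u$.

An episode from $y$ is described by its word of actions, $\omega$, and has return $\alpha+u\gamma^{|\omega|}$. Let $\Psi$ be the sum of the letters of $\omega$, and let $\mathrm E_p$ denote expectation over such episodes. Then

$$
\mathrm E_p\Psi=0,\qquad \mathrm E_p\Psi^2=\mathrm E_p|\omega|,\qquad g_\gamma=qu\,\mathrm E_p[\gamma^{|\omega|}\Psi].
$$

The MDP is in $\mathcal M_L$ when $q\,\mathrm E_p|\omega|\le L$.

*Reduction to one episode.* Consider the $N$ batches in which one episode has word $\omega$ and return $r$, and all others start in $o$. Let $e(\omega,r)$ be the sum of the estimator's outputs on these batches. The mean of the estimator is a polynomial in $q$ that equals $g_\gamma$ for all small $q>0$. Its constant term, which is the output when every episode starts in $o$, must vanish. Its linear term then gives

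$$
\mathrm E_p\,e(\omega,\alpha+u\gamma^{|\omega|})=u\,\mathrm E_p[\gamma^{|\omega|}\Psi]. \tag{6}
$$

When $u=0$, the estimator has mean zero. Keeping only these $N$ batches and applying the Cauchy–Schwarz inequality gives, for all admissible $p$, $q$, and $\alpha$,

$$
V\ge\frac{q(1-q)^{N-1}}{N}\,\mathrm E_p\,e(\omega,\alpha)^2. \tag{7}
$$

*Removing the return.* Let $\varphi$ be a smooth probability density with compact support in $(-1,1)$, and let

$$
h(\omega)=-\int e(\omega,r)\varphi'(r)\,dr .
$$

Equation 7 implies $\mathrm E_p\int_{-1}^1|e(\omega,r)|\,dr<\infty$, which justifies the interchanges below. Equation 6 with $u=0$ gives $\mathrm E_ph=0$. For small $u$, integrating Equation 6 against $\varphi(\alpha)$ gives

$$
\mathrm E_p\int e(\omega,r)\,\varphi(r-u\gamma^{|\omega|})\,dr=u\,\mathrm E_p[\gamma^{|\omega|}\Psi].
$$

Differentiating at $u=0$, we conclude that for every $p\in(0,1)^2$,

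$$
\mathrm E_p[h-\Psi]=0,\qquad \mathrm E_p[\gamma^{|\omega|}(h-\Psi)]=0. \tag{8}
$$

*Identifying $h$.* We use a power series argument of the kind used to prove completeness of a statistic. Let $n_+$ and $n_-$ count the letters of $\omega$ other than the last, and define

$$
U_a(p)=\sum_{\omega\text{ ending in }a}\big(h(\omega)-\Psi(\omega)\big)\Big(\frac{p_+}2\Big)^{n_+}\Big(\frac{p_-}2\Big)^{n_-}.
$$

These series converge absolutely on $(0,1)^2$. The first identity of Equation 8 at $\gamma p$, and the second at $p$, read

$$
\sum_a(1-\gamma p_a)U_a(\gamma p)=0,\qquad\sum_a(1-p_a)U_a(\gamma p)=0 .
$$

This system has determinant $(1-\gamma)(p_+-p_-)$. Hence both series vanish on an open set, and all of their coefficients are zero.

Words with the same $n_+$, $n_-$, and last letter are equally likely and have the same $\Psi$. So the conditional mean of $h$ given these three quantities is $\Psi$. Jensen's and Minkowski's inequalities now give

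$$
\mathrm E_p|\omega|=\mathrm E_p\Psi^2\le\mathrm E_ph^2\le\|\varphi'\|_1^2\,\sup_\alpha\mathrm E_p\,e(\omega,\alpha)^2 .
$$

A unimodal $\varphi$ with maximum close to $1/2$ has $\|\varphi'\|_1$ close to one. For $p$ near $(1,1)$, take $q=L/\mathrm E_p|\omega|$ in Equation 7 to get $V\ge(1-q)^{N-1}L/N$. Letting $p\to(1,1)$ sends $q$ to zero. □

Since $L$ is arbitrary, an aggregate estimator that does not know the dynamics and is unbiased on all three-state MDPs has unbounded variance.

## 9. Discussion and Conclusion

A total return discounts the evidence about step $t$ by $\gamma^t$, so the information that it carries decays as $\gamma^{2t}$. eNAC weights states according to this information, while the objective weights them by $\gamma^t$. We have determined the cost of closing this gap. With known dynamics, the minimax variance of an unbiased estimator on $S$ states is exactly $C_S/N$. With unknown dynamics, nearly the same error is attainable asymptotically, but exact unbiasedness forces the variance of REINFORCE. The use of individual rewards in eNAC2 is thus necessary for a guarantee like Equation 1.

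Our bounds concern estimating a gradient from a fixed number of on-policy episodes. They do not bound the number of episodes needed to find a good policy, and they do not cover off-policy exploration or data-dependent stopping. The lower bounds in Theorems 2, 4, and 5 use noisy returns. Whether the additive $H$ in Theorem 4 can be removed remains open.

## References

Aldous, D. and Shepp, L. The least variable phase type distribution is Erlang. *Stochastic Models*, 3:467–473, 1987.

Blackwell, D. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.

Che, F., Vasan, G., and Mahmood, A. R. Correcting discount-factor mismatch in on-policy policy gradient methods. In *ICML*, 2023.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21:C1–C68, 2018.

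Efroni, Y., Merlis, N., and Mannor, S. Reinforcement learning with trajectory feedback. In *AAAI*, 2021.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

Huang, J. and Jiang, N. From importance sampling to doubly robust policy gradient. In *ICML*, 2020.

Jia, Z., Rakhlin, A., and Xie, T. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581, 2025.

Kakade, S. A natural policy gradient. In *Advances in Neural Information Processing Systems 14*, 2002.

Kallus, N. and Uehara, M. Statistically efficient off-policy policy gradients. In *ICML*, 2020.

Nota, C. and Thomas, P. S. Is the policy gradient a gradient? In *AAMAS*, 2020.

O'Cinneide, C. A. Phase-type distributions and majorization. *Annals of Applied Probability*, 1:219–227, 1991.

Peters, J. and Schaal, S. Natural actor-critic. *Neurocomputing*, 71:1180–1190, 2008.

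Ren, X. and Xie, T. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

Sutton, R. S., McAllester, D., Singh, S., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. In *Advances in Neural Information Processing Systems 12*, 2000.

Thomas, P. S. Bias in natural actor-critic algorithms. Technical Report UM-CS-2012-018, University of Massachusetts Amherst, 2012. A later version appeared in *ICML*, 2014.

Wang, W., Zhou, X., He, J., and Duan, X. Analysis of on-policy policy gradient methods under the distribution mismatch. arXiv:2503.22244, 2025.

Williams, R. J. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.

## Appendix: Proof of Lemma 2

Let $\eta=\rho/\beta>1$ and $\kappa=(1-\rho)/(1-\beta)<1$. For a function $\phi$ on $[0,\infty)$, define $(\mathcal T\phi)(x)=\rho\,\phi(x/\eta)$. This operator is monotone and commutes with maxima.

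A *line* is a function $\ell(x)=A-xB$ with $A,B>0$. Its *pivot* is $\kappa A/B$, which is smaller than its root. Lines with the same pivot are proportional. Since

$$
\ell(x)-\mathcal T\ell(x)=(1-\rho)A-x(1-\beta)B,
$$

we have $\mathcal T\ell<\ell$ to the left of the pivot, with equality at the pivot.

**The given chain.** Let $\Phi(x)=\sum_s(d_\rho(s)-xd_\beta(s))_+$. Order the reachable states by increasing $d_\rho/d_\beta$, and let

$$
\ell_i(x)=\sum_{s\ge i}\big(d_\rho(s)-xd_\beta(s)\big).
$$

Then $\Phi=\max\{0,\ell_1,\ell_2,\dots\}$, and the pivots satisfy $1=x_1\le x_2\le\cdots$. Write $\Phi_y$ for the maximum of zero and those $\ell_i$ with $x_i\le y$.

If $P$ is the transition matrix and $d_0$ the initial distribution, then

$$
d_\rho-xd_\beta=(1-x)d_0+(\rho d_\rho-x\beta d_\beta)P .
$$

For $x\ge1$, taking positive parts and summing gives $\Phi(x)\le\mathcal T\Phi(x)$. A line with $x_i>x$ cannot attain the maximum defining $\mathcal T\Phi(x)$, because $\mathcal T\ell_i(x)<\ell_i(x)\le\Phi(x)$. Therefore

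$$
\Phi(x)\le\mathcal T\Phi_x(x)\qquad\text{for }x\ge1. \tag{9}
$$

**Pure-birth chains.** Let $\tau_j$ be the time at which a pure-birth chain reaches state $j$. The line

$$
\lambda_j(x)=\sum_{s\ge j}\big(\tilde d_\rho(s)-x\tilde d_\beta(s)\big)=\frac{\mathrm E\rho^{\tau_j}}{1-\rho}-x\frac{\mathrm E\beta^{\tau_j}}{1-\beta}
$$

depends only on $p_1,\dots,p_{j-1}$. Its pivot is $y_j=\mathrm E\rho^{\tau_j}/\mathrm E\beta^{\tau_j}$, and

$$
y_1=1,\qquad y_{j+1}=\eta y_j\frac{1-\beta p_j}{1-\rho p_j}.
$$

By choosing $p_j\in[0,1)$, we can place $y_{j+1}$ anywhere in $[\eta y_j,\eta y_j/\kappa)$.

Since $\tilde d_\rho(j)=\mathrm E\rho^{\tau_j}/(1-\rho p_j)$, the difference $\lambda_j-\lambda_{j+1}$ is a line with root $y_{j+1}/\eta$. Hence

$$
\lambda_{j+1}(y_{j+1})=\mathcal T\lambda_{j+1}(y_{j+1})=\mathcal T\lambda_j(y_{j+1}). \tag{10}
$$

These roots increase with $j$, so $\lambda_j\ge\lambda_{j-1}\ge\dots\ge\lambda_1$ on $[y_j/\eta,\infty)$. With $\Lambda_j=\max\{0,\lambda_1,\dots,\lambda_j\}$, this gives

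$$
\mathcal T\Lambda_j=(\mathcal T\lambda_j)_+\qquad\text{on }[y_j,\infty). \tag{11}
$$

**Construction.** We choose $p_1,p_2,\dots$ in order, maintaining

$$
y_j\ge x_j\qquad\text{and}\qquad\Phi_{y_j}\le\Lambda_j\ \text{ on }[0,\infty).
$$

This holds for $j=1$, because $\lambda_1=\ell_1$ and any other $\ell_i$ with pivot one is a smaller multiple of $\ell_1$.

If no pivot $x_i$ exceeds $y_j$, set $p_j=1$ and stop. This happens for some $j\le S$. Then $\Phi=\Phi_{y_j}\le\Lambda_j\le\sum_s(\tilde d_\rho-x\tilde d_\beta)_+$, as required.

Otherwise, let $x'$ be the smallest pivot $x_i$ that exceeds $y_j$, so that $x'\ge x_{j+1}$. For $x\in[y_j,x')$ we have $\Phi_x=\Phi_{y_j}$. Also, $\Phi$ is continuous, nonincreasing, and positive at $x'$. Equations 9 and 11 therefore give

$$
0<\Phi\le\mathcal T\lambda_j\qquad\text{on }[y_j,x']. \tag{12}
$$

In particular, $x'$ is smaller than the root of $\mathcal T\lambda_j$, which is $\eta y_j/\kappa$. We may thus choose $p_j$ so that $y_{j+1}=\max\{x',\eta y_j\}$. It remains to show that $\ell_i\le\Lambda_{j+1}$ whenever $x_i\in(y_j,y_{j+1}]$.

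If $y_{j+1}=x'$, then $\ell_i$ has the same pivot as $\lambda_{j+1}$, so $\ell_i=c\lambda_{j+1}$ for some $c>0$. Equations 10 and 12 give $\ell_i(x')\le\Phi(x')\le\lambda_{j+1}(x')$, so $c\le1$.

If $y_{j+1}=\eta y_j$, then $\lambda_j(y_j)=\lambda_{j+1}(y_j)$. By continuity, some convex combination $\lambda$ of these two lines has pivot $x_i$, so $\ell_i=c\lambda$ for some $c>0$. Equation 12 gives

$$
\ell_i(y_j)\le\Phi(y_j)\le\mathcal T\lambda_j(y_j)=\lambda_j(y_j)=\lambda(y_j),
$$

so again $c\le1$.

In both cases $\ell_i\le\Lambda_{j+1}$ on $[0,\infty)$, which completes the induction. □
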